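# SHARP STABILITY BOUNDS FOR CENTROIDS OF FRÉCHET CURVES WITH LANDMARKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Continuous curves in $\mathbb R^p$ with two or more landmarks, taken modulo parametrization, form a metric sample space under the Fréchet distance. We ask how stably they can be averaged. We require only that a centroid depend continuously on the law and that the centroid of a single curve be that curve. Let $\ell_n$ be the size of the largest zigzag with $n$ legs in a curve, and let $(a_n)$ be any sequence decreasing to zero. On the curves with $\ell_n\le a_n$ for all $n$, the best modulus of continuity for the Wasserstein distance is $\inf_n(n\varepsilon+a_n)$, up to constants depending only on $p$. One explicit centroid, defined for every law with a finite first moment, attains this bound for all sequences at once. On the Hölder ball of any order $\alpha>0$ the optimal exponent is $\alpha/(\alpha+1)$, both for centroids and for the choice of a parametrization. The lower bounds come from small loops of curves that cannot be contracted within much larger balls.

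**1. Introduction.** Biscay and Mora (2001) developed sample spaces of Fréchet curves, which contain all continuous curves regardless of smoothness. They showed that random curves can be represented measurably by random functions, and that centroids sought within a compact set can be estimated consistently. Recorded curves carry errors, so it is natural to ask how far a centroid must move when the curves move by $\varepsilon$.

Three known ways of averaging curves bear on this question.

1) One can minimize the expected distance, or a power of it (Fréchet, 1948). In complete spaces of nonpositive curvature the quadratic minimizer is a 1-Lipschitz function of the law (Sturm, 2003). Qualitative continuity of the set of minimizers holds much more widely (Jaffe, 2024), although topology can prevent a continuous selection (Huckemann and Lytchak, 2026). For the Fréchet distance, later work has mainly concerned computation (Har-Peled and Raichel, 2014; Buchin *et al.*, 2020).

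2) One can parametrize by arc length and average the resulting functions. Length is Lipschitz for the Fréchet distance under a bound on total curvature (Cohen-Steiner and Edelsbrunner, 2007). In general it is discontinuous, and it may be infinite.

3) One can use the parametrization of Morse (1936), which builds on Whitney (1933). It applies to every continuous curve and depends continuously on it, but this result is qualitative.

To find the limit common to all such methods, we consider every rule $b$ that assigns a curve to a law, subject to two conditions:

i) $b(\delta_c)=c$ for each curve $c$.

ii) $b$ is continuous for the Wasserstein distance $W$.

The main result is the construction of a rule $b^*$ such that, for all laws $P,Q$ with finite first moments,

$$d\big(b^*(P),b^*(Q)\big)\le K\inf_{n\ge1}\Big(n\,W(P,Q)+\int\ell_n\,dP\Big).$$

Here $K$ depends only on $p$. On every class of curves defined by bounds $\ell_n\le a_n$ with $a_n\downarrow0$, no rule satisfying (i) and (ii) has a modulus of smaller order. For example, every such rule sends some pair of curves of length at most 1, at distance at most $\varepsilon$, to a curve at distance at least a constant times $\sqrt\varepsilon$ from both. We know of no earlier sharp bounds for this problem.

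We also give an explicit parametrization with the optimal Hölder exponent on each Hölder ball. On these balls we determine the best rate at which any rule satisfying (i) and (ii) can be estimated from perturbed curves. All results concern curves in $\mathbb R^p$ with at least two landmarks. Curves without landmarks and quotients by Euclidean motions are not treated.

Several ingredients are borrowed. The lower bounds end with the classical argument that a circle admits no continuous mean (Aumann, 1944; Eckmann, 1954). The upper bounds follow Morse in summing functionals that are invariant under reparametrization. They use the modulus of variation (Chanturiya, 1974), Lipschitz envelopes (McShane, 1934) and the integral formula for the Steiner point.

Section 2 fixes notation and Section 3 gives the lower bounds. Sections 4, 5 and 6 treat the optimal centroid, parametrizations and estimation. The proofs are collected in Section 7.

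**2. Preliminary notations.** Let $E=\mathbb R^p$, $p\ge1$. The space $C(E)$ of continuous functions $[0,1]\to E$ carries the supremum norm $\|\cdot\|$. We write $U$ for the nondecreasing maps of $[0,1]$ onto itself and $V$ for the strictly increasing ones. The Fréchet distance is

$$d([x],[y])=\inf_{\phi\in V}\|x-y\circ\phi\|,$$

where the curve $[x]$ is the class of functions at distance zero from $x$. These functions are its *representations*. The curves form a Polish space $\mathcal C$, and the infimum equals $\|x\circ\phi-y\circ\psi\|$ for some $\phi,\psi\in U$ (Biscay and Mora, 2001, Lemma 3.1.1 and Theorem 3.1.1). Also $[x\circ\phi]=[x]$ for $\phi\in U$. Hence any two curves have representations whose uniform distance equals their Fréchet distance. We also allow $[-\infty,\infty]$ as a parameter interval.

The two landmarks of a curve in $\mathcal C$ are its endpoints. Further landmarks are covered by Remark 4.2.2.

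For a Borel set $\mathcal A\subset\mathcal C$, let $\mathcal P(\mathcal A)$ be the set of laws on $\mathcal A$ with finite first moment. The distance $W(P,Q)$ is the infimum of $\int d\,d\pi$ over couplings $\pi$ of $P$ and $Q$.

Let $\sigma$ be the uniform law on the unit sphere of $E$, let $e_1$ be the first basis vector, and put $x_e=\langle e,x\rangle$. There is a constant $\kappa=\kappa(p)\ge1$ such that

$$|z|=\kappa\int|\langle e,z\rangle|\,\sigma(de),\qquad z=p\int\langle e,z\rangle\,e\,\sigma(de)\qquad(z\in E).$$

An *$n$-system* is a family of intervals $[s_i,t_i]\subset[0,1]$ with $s_1\le t_1\le s_2\le\dots\le t_n$. The increments of a function $f$ on it are $\Delta_if=f(t_i)-f(s_i)$. For real $f$, the system is *alternating* if $\Delta_if\,\Delta_{i+1}f<0$ for all $i<n$.

The letter $K$ denotes positive constants depending only on $p$, and $K_\alpha$ those depending on $p$ and $\alpha$. Their values may change from line to line.

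**3. Limits to the stability of centroids.**

3.1. *Rules and classes of curves.*

DEFINITION 3.1.1. A *centroid rule* on $\mathcal A$ is a map $b:\mathcal P(\mathcal A)\to\mathcal C$ with $b(\delta_c)=c$. A *representation rule* on $\mathcal A$ is a map $h:\mathcal A\to C(E)$ with $[h(c)]=c$. Their moduli of continuity are

$$\omega(b,\mathcal A;\varepsilon)=\sup\{d(b(P),b(Q)):P,Q\in\mathcal P(\mathcal A),\ W(P,Q)\le\varepsilon\},$$

$$\omega(h,\mathcal A;\varepsilon)=\sup\{\|h(c)-h(c')\|:c,c'\in\mathcal A,\ d(c,c')\le\varepsilon\}.$$

A centroid is not required to belong to $\mathcal A$.

DEFINITION 3.1.2. The *$n$-th oscillation number* of $c=[x]$ is

$$\ell_n(c)=\max\ \min_{1\le i\le n}(-1)^i\Delta_ix_e ,$$

where the maximum is over unit vectors $e$ and $n$-systems. For a nonincreasing sequence $a=(a_n)$ tending to zero, put

$$\mathcal A(a)=\{c:\ell_n(c)\le a_n\text{ for all }n\},\qquad \Omega_a(\varepsilon)=\inf_{n\ge1}(n\varepsilon+a_n).$$

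DEFINITION 3.1.3. Let $\alpha>0$ and $k=\lceil\alpha\rceil$. The *Hölder ball* $\mathcal H^\alpha$ consists of the curves having a representation $x\in C^{k-1}$ such that $\|x^{(j)}\|\le1$ for $0\le j<k$ and

$$|x^{(k-1)}(t)-x^{(k-1)}(s)|\le|t-s|^{\alpha-k+1}.$$

Thus $\mathcal H^1$ is the set of curves in the unit ball with length at most 1. For $\alpha<1$ the ball contains non-rectifiable curves.

LEMMA 3.1.1.

*a) The numbers $\ell_n(c)$ are well defined and decrease to zero, $\ell_1(c)$ is the diameter of $c$, and $|\ell_n(c)-\ell_n(c')|\le2d(c,c')$.*

*b) If $c$ is a polygonal curve with at most $k$ edges, then $\ell_n(c)=0$ for $n>k$.*

*c) If $[x]\in\mathcal H^\alpha$ and $k=\lceil\alpha\rceil$, then $\sum_i|\Delta_ix_e|^{1/\alpha}\le3k$ for every unit vector $e$ and every system alternating for $x_e$. In particular, $\ell_n([x])\le(3k/n)^\alpha$.*

Estimates like (c) go back to Laczkovich and Preiss (1985). By (a) and Dini's theorem, every compact set of curves lies in some $\mathcal A(a)$.

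3.2. *Small loops of curves.* The obstruction to stability is a wave moving under a fixed envelope. Let $\mathbb T=\mathbb R/\mathbb Z$. For an integer $n\ge256$ and $r>0$, put

$$f_\theta(t)=r\sin(\pi t)\sin\big(2\pi(nt+\theta)\big),\qquad c_\theta=[f_\theta e_1]\qquad(\theta\in\mathbb T).$$

Let $\mathcal B=\{c\in\mathcal C:d(c,c_0)<r/16\}$.

THEOREM 3.2.1.

*a) The map $\theta\mapsto c_\theta$ is a continuous loop of diameter at most $2r/n$.*

*b) This loop is not contractible in $\mathcal B$.*

*c) If $\mu:\mathbb T^2\to\mathcal C$ is continuous and symmetric, and $\mu(\theta,\theta)=c_\theta$ for all $\theta$, then $\mu$ takes a value outside $\mathcal B$.*

REMARK 3.2.1. Let $q>0$. A minimizer of $d(\cdot,c_\theta)^q+d(\cdot,c_{\theta'})^q$ over any set containing the loop lies within $4r/n$ of $c_0$. By (c), such centroids cannot be selected continuously, even for samples of two curves.

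REMARK 3.2.2. Take $r=1$ and let $n\to\infty$. Part (c) shows that no centroid rule is uniformly continuous on the curves in the unit ball. Part (b) shows that $\mathcal C$ is not uniformly homeomorphic to a convex subset of any normed space.

3.3. *Lower bounds.*

THEOREM 3.3.1. *Let $g$ be a continuous centroid rule or a continuous representation rule on the class indicated.*

*a) For every sequence $a_n\downarrow0$ and every $\varepsilon>0$, $\ \omega(g,\mathcal A(a);\varepsilon)\ge\Omega_a(\varepsilon)/2560$.*

*b) For $\alpha>0$ and $0<\varepsilon\le1$, $\ \omega(g,\mathcal H^\alpha;\varepsilon)\ge K_\alpha^{-1}\varepsilon^{\alpha/(\alpha+1)}$.*

**4. An optimally stable centroid.**

4.1. *Clocks.*

DEFINITION 4.1.1. A *clock* on $\mathcal A$ assigns to each representation $x$ of a curve in $\mathcal A$ a continuous nondecreasing function $\tau(x;\cdot)$ on $[0,1]$, with $\tau(x;0)=0$, such that:

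i) $\tau(x\circ\phi;t)=\tau(x;\phi(t))$ for $\phi\in U$;

ii) $\tau(x;s)=\tau(x;t)$ implies $x(s)=x(t)$.

Given a clock, the equation $X_c(\tau(x;t))=x(t)$ defines a continuous function on $[0,\tau(x;1)]$ that depends only on $c=[x]$. We extend it by constants to $[-\infty,\infty]$. It is a representation of $c$.

For real $f$, let $\nu_n(f;t)$ be the maximum of $\sum_i|\Delta_if|$ over $n$-systems in $[0,t]$. For $x\in C(E)$, put

$$S_n(x;t)=\kappa\int\nu_n(x_e;t)\,\sigma(de).$$

LEMMA 4.1.1. *For $x,y\in C(E)$, $n\ge1$ and $s\le t$,*

$$|S_n(x;t)-S_n(y;t)|\le2\kappa n\|x-y\|,\tag{4.1}$$

$$|x(t)-x(s)|\le S_n(x;t)-S_n(x;s)+\kappa\,\ell_n([x]).\tag{4.2}$$

*If $w_n\ge0$, infinitely many $w_n$ are positive and $\sum nw_n<\infty$, then $\sum w_nS_n$ is a clock on $\mathcal C$.*

4.2. *The centroid.* For a real resolution $\lambda\ge1$, let $X_{c,\lambda}$ be the representation given by the clock

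$$T_\lambda=\sum_{n\ge1}w_n(\lambda)S_n,\qquad w_n(\lambda)=\frac{16\min(\lambda,n)^2}{n^3}.$$

We remove its fine oscillations by setting

$$Y^e_{c,\lambda}(u)=\max_{v\in\mathbb R}\big(\langle e,X_{c,\lambda}(v)\rangle-|u-v|\big),\qquad Y_{c,\lambda}(u)=p\int Y^e_{c,\lambda}(u)\,e\,\sigma(de).$$

By Lemma 7.1, the following curve is defined for each $P\in\mathcal P(\mathcal C)$:

$$b_\lambda(P)=\Big[\int Y_{c,\lambda}\,P(dc)\Big].$$

The resolution is chosen by comparing the oscillations of the curves with the spread of the law. Write

$$D(P)=\iint d(c,c')\,P(dc)P(dc'),\qquad \ell_n(P)=\int\ell_n\,dP,\qquad \Omega_P(\varepsilon)=\inf_{n\ge1}\big(n\varepsilon+\ell_n(P)\big).$$

By dominated convergence, $\Omega_P(\varepsilon)\to0$ as $\varepsilon\to0$.

DEFINITION 4.2.1. Put $b^*(\delta_c)=c$. If $D(P)>0$, put $b^*(P)=b_{\lambda_P}(P)$, where

$$\lambda_P=\min_{n\ge1}\Big(n+\frac{\ell_n(P)}{D(P)}\Big).$$

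THEOREM 4.2.1. *Let $P,Q\in\mathcal P(\mathcal C)$.*

*a) $d(b^*(P),b^*(Q))\le K\,\Omega_P(W(P,Q))$.*

*b) If $P$ is not a point mass, then $d(b^*(P),b^*(Q))\le K\lambda_PW(P,Q)$.*

*c) $\int d(b^*(P),c)\,P(dc)\le K\,\Omega_P(D(P))$.*

*d) The endpoints of $b^*(P)$ are the expected endpoints under $P$, and $b^*$ commutes with the similarities of $E$.*

COROLLARY 4.2.1. *Among continuous centroid rules, the smallest modulus on $\mathcal A(a)$ is $\Omega_a(\varepsilon)$, up to factors depending only on $p$. For $0<\varepsilon\le1$, the smallest modulus on $\mathcal H^\alpha$ is $\varepsilon^{\alpha/(\alpha+1)}$, up to factors depending on $p$ and $\alpha$. The rule $b^*$ attains these orders for all $a$ and all $\alpha$.*

EXAMPLE 4.2.1. On polygonal curves with at most $k$ edges, $b^*$ has Lipschitz constant at most $Kk$. The curves $c_\theta$ are polygonal with at most $5n$ edges (see the proof of Theorem 3.3.1). By Theorem 3.2.1, the optimal Lipschitz constant therefore has order exactly $k$.

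REMARK 4.2.1. By part (b), $b^*$ satisfies a Lipschitz bound at every law other than a point mass. The constants have not been optimized, and we make no claim about the numerical performance of $b^*$.

REMARK 4.2.2. A curve with $m>2$ landmarks is a chain of $m-1$ arcs, and the distance is the maximum over corresponding arcs. Define $\ell_n$ as a maximum over the arcs too, and apply $b^*$ to the law of each arc. By (d) the resulting arcs join, and (a) holds with the same constant. For the lower bounds, append constant arcs to $c_\theta$ and look only at the first arc of the centroid. Thus Corollary 4.2.1 holds for every $m\ge2$, with Hölder conditions imposed on each arc.

**5. Stable representation of curves by functions.** Each clock $\tau$ gives a representation rule,

$$h(c)(u)=X_c\big(u\,\tau(x;1)\big),\qquad 0\le u\le1.$$

The first theorem gives an explicit and quantitative form of the selection whose existence is proved in Theorem 5.2.1 of Biscay and Mora (2001).

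THEOREM 5.1. *The rule $h^*$ given by the clock $\sum_{j\ge0}(j+1)^{-2}2^{-j}S_{2^j}$ satisfies, for all $c,c'\in\mathcal C$,*

$$\|h^*(c)-h^*(c')\|\le K\inf_{n\ge1}\big(n\log^2(n+1)\,d(c,c')+\ell_n(c)\big).$$

We do not know whether a logarithmic factor is necessary for a rule that serves all classes at once. On a given Hölder ball it can be removed. Let $\operatorname{Var}_q(f;t)$ be the supremum of $\sum_i|\Delta_if|^q$ over all systems in $[0,t]$.

THEOREM 5.2. *Let $\alpha>0$ and $q=1+1/\alpha$. Then $\int\operatorname{Var}_q(x_e;t)\,\sigma(de)$ is a clock on $\mathcal H^\alpha$, and its rule $h_\alpha$ satisfies*

$$\|h_\alpha(c)-h_\alpha(c')\|\le K_\alpha\,d(c,c')^{\alpha/(\alpha+1)}\qquad(c,c'\in\mathcal H^\alpha).$$

*No representation rule on $\mathcal H^\alpha$ has a larger Hölder exponent. Each function $h_\alpha(c)$ is Hölder with exponent $\alpha/(\alpha+1)$ and constant $K_\alpha$.*

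For curves of bounded length, the optimal exponent is thus attained by quadratic variation. Reparametrization by $q$-variation is classical. The Lipschitz estimate for $\operatorname{Var}_q$ used here parallels the stability of total persistence in Cohen-Steiner *et al.* (2010).

REMARK 5.1. Arc length is suboptimal for every $\alpha\ge1$. Take a small smooth real function that vanishes on $[0,1/2]$ and then increases. On $[0,1/2]$, add $n$ rescaled copies of a smooth bump, of height $\varepsilon\asymp n^{-\alpha}$. With suitable constants both curves lie in $\mathcal H^\alpha$. The second spends an initial fraction of order $n\varepsilon$ of its length within $\varepsilon$ of the origin. The two constant-speed representations therefore differ by at least a constant times $\varepsilon^{1-1/\alpha}$ for large $n$.

**6. Estimation of centroids.** Let $C_1,\dots,C_N$ be independent random curves with law $P$, and let $P_N$ be their empirical law. The rule $b^*$ needs no compactness or smoothness assumption.

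THEOREM 6.1. *If $P$ has a finite first moment, then $b^*(P_N)\to b^*(P)$ almost surely. If $P$ has a finite second moment, then $\sqrt N\,d(b^*(P_N),b^*(P))$ is bounded in probability.*

Now suppose that only perturbed curves $C_i'$ are observed. For a centroid rule $b$ on $\mathcal H^\alpha$, put

$$R(b;N,\varepsilon)=\inf_{\hat b}\ \sup\ \mathbb E\,d\big(\hat b(C_1',\dots,C_N'),\,b(P)\big).$$

The infimum is over measurable estimators. The supremum is over i.i.d. pairs $(C_i,C_i')$ such that $C_i$ has a law $P\in\mathcal P(\mathcal H^\alpha)$ and $d(C_i,C_i')\le\varepsilon$.

THEOREM 6.2. *Let $\alpha>0$, $N\ge1$ and $0<\varepsilon\le1$. Every continuous centroid rule $b$ on $\mathcal H^\alpha$ satisfies*

$$R(b;N,\varepsilon)\ge K_\alpha^{-1}\big(N^{-1/2}+\varepsilon^{\alpha/(\alpha+1)}\big).$$

*The continuous rule $b(P)=[\int h_\alpha\,dP]$ satisfies the reverse inequality, with a constant $K_\alpha$.*

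Hence no other continuous definition of the centroid can be estimated at a better rate on $\mathcal H^\alpha$.

**7. Proofs.**

PROOF OF LEMMA 3.1.1.

a) For $\phi\in U$, the functions $x$ and $x\circ\phi$ have the same vectors of increments on systems. So $\ell_n$ depends only on the curve. Degenerate intervals show that $\ell_n\ge0$. Monotonicity, the value of $\ell_1$ and the Lipschitz bound follow from the definition. Every $n$-system has an interval of length at most $1/n$, so $\ell_n\to0$ by uniform continuity.

b) Each $x_e$ has at most $k$ monotone pieces. An interval with a nonzero increment overlaps a piece on which $x_e$ moves in the same direction. Thus $n$ alternating increments require at least $n$ pieces.

c) By the invariance in (a), we may take $x$ as in Definition 3.1.3. Put $f=x_e$. Group the intervals into blocks of $k$ consecutive ones, leaving fewer than $k$ over. Let $I$ be the convex hull of a block. We claim that every increment in the block has absolute value at most $|I|^\alpha$.

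For $k=1$ this is the Hölder condition. For $k\ge2$, the derivative $f'$ takes alternating signs at $k$ points of $I$, so it has $k-1$ zeros there. By Rolle's theorem, each of $f',\dots,f^{(k-1)}$ vanishes somewhere in $I$. Hence $|f^{(k-1)}|\le|I|^{\alpha-k+1}$ on $I$, and repeated integration gives the claim.

The blocks contribute at most $k\sum|I|\le k$ to the sum. Leftover intervals occur only if $\alpha>1$, and each contributes at most $2^{1/\alpha}\le2$. □

PROOF OF THEOREM 3.2.1.

a) Extend the envelope $\sin\pi t$ by zero outside $[0,1]$. The extended envelope is $\pi$-Lipschitz, and the extended $f_\theta e_1$ still represents $c_\theta$. For real $\theta,\theta'$ and all $t$,

$$|f_\theta(t)-f_{\theta'}(t+(\theta-\theta')/n)|\le\pi r|\theta-\theta'|/n.$$

Since we may choose $|\theta-\theta'|\le1/2$, part (a) follows.

b) We construct a continuous map $\Theta:\mathcal B\to\mathbb T$ that has degree one on the loop.

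*Step 1: a functional on representations.* Let $G$ be the set of continuous real functions $g$ with $\|g-f_0\|<r/16$. Each has $g(0)<r/2$ and $\max g>3r/4$. Let $t_y(g)$ be the first time at which $g$ equals $y$, and put

$$I(g)=\frac4r\int_{r/2}^{3r/4}\lfloor n\,t_y(g)\rfloor\,dy .$$

If $\|g'-g\|\le\delta$ with $\delta$ small, then $t_{y-\delta}(g)\le t_y(g')\le t_{y+\delta}(g)$. The function $y\mapsto t_y(g)$ is monotone. So, for all but countably many $y$, we have $t_y(g')\to t_y(g)$ as $g'\to g$. Moreover $f_0(t_y(g))>7r/16$, so $nt_y(g)$ is not an integer. By dominated convergence, $I$ is continuous on $G$.

*Step 2: invariance modulo 1.* Fix $g\in G$ and $y\in[r/2,3r/4]$. Put $s=t_{r/2}(g)$, $t=t_y(g)$, $j=\lfloor ns\rfloor$ and $j'=\lfloor nt\rfloor$. We claim that $j'-j$ is the number of downcrossings of $g$ from $r/4$ to $-r/4$ during $[s,t]$.

The function $f_0$ is positive at $s$ and $t$, and has exactly $j'-j$ negative half-periods between them. A downcrossing of $g$ starts where $f_0>0$ and ends where $f_0<0$. Hence there are at most $j'-j$ downcrossings.

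Conversely, the envelope exceeds $7/16$ at $s$ and $t$, and by concavity on all of $[s,t]$. Therefore $g<-3r/8$ at the points $(i+3/4)/n$ with $j\le i<j'$. Likewise $g>3r/8$ at $s$ and at the points $(i+1/4)/n$ with $j<i<j'$. This proves the claim.

The number of downcrossings between two first passage times does not depend on the representation. So if $g,g'\in G$ represent the same real curve, the integer $\lfloor nt_y(g)\rfloor-\lfloor nt_y(g')\rfloor$ does not depend on $y$. It follows that $I(g)-I(g')\in\mathbb Z$.

Every $c\in\mathcal B$ has a representation whose first coordinate $g$ lies in $G$. Define $\Theta(c)=I(g)\bmod1$. Curves converging to $c$ have representations converging uniformly to the chosen one. Hence $\Theta$ is continuous.

*Step 3: the degree.* For $0\le\theta\le1$, let $\phi_\theta\in V$ equal $t-\theta/n$ on $[2/n,1-2/n]$ and be affine on the two remaining intervals. Put $g_\theta=f_\theta\circ\phi_\theta$. Then $|g_\theta-f_0|\le\pi r/n$ on the middle interval, and $|g_\theta|+|f_0|\le5\pi r/n$ elsewhere. Since $n\ge256>80\pi$, the map $\theta\mapsto g_\theta$ is a continuous path in $G$.

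Thus $\theta\mapsto I(g_\theta)$ lifts $\theta\mapsto\Theta(c_\theta)$. We have $g_0=f_0$, $g_1=f_0\circ\phi_1$ and $t_y(f_0)\in[1/6,5/6]$. Hence $t_y(g_1)=t_y(g_0)+1/n$, and $I(g_1)=I(g_0)+1$. The degree is one.

c) Suppose that $\mu$ takes all its values in $\mathcal B$. By symmetry, $\Theta\circ\mu:\mathbb T^2\to\mathbb T$ has the same degree in each variable. Its degree on the diagonal is then even, which contradicts Step 3. □

PROOF OF THEOREM 3.3.1. Suppose that the class $\mathcal A$ contains the loop with parameters $n,r$, and that $2r/n\le\varepsilon$. According to the type of rule, apply Theorem 3.2.1(c) to

$$\mu(\theta,\theta')=g\big(\tfrac12\delta_{c_\theta}+\tfrac12\delta_{c_{\theta'}}\big)\qquad\text{or}\qquad\mu(\theta,\theta')=\big[\tfrac12g(c_\theta)+\tfrac12g(c_{\theta'})\big].$$

Comparison with $g(\delta_{c_0})$ or $g(c_0)$ gives $\omega(g,\mathcal A;\varepsilon)\ge r/16$. It remains to choose $n$ and $r$.

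a) Put $\Omega=\Omega_a(\varepsilon)$ and $n=\lfloor\Omega/(10\varepsilon)\rfloor$. If $n<256$, two constant curves at distance $\varepsilon$ give $\omega\ge\varepsilon\ge\Omega/2560$.

Otherwise take $r=n\varepsilon/2$. The derivative $f_\theta'$ is a nonzero trigonometric polynomial of degree $2n+1$ in $\pi t$. So $f_\theta$ has at most $4n+3\le5n$ monotone pieces, and $c_\theta$ is polygonal with at most $5n$ edges. Thus $\ell_j(c_\theta)=0$ for $j>5n$. For $j\le5n$,

$$\ell_j(c_\theta)\le2r=n\varepsilon\le\Omega-5n\varepsilon\le a_{5n}\le a_j .$$

The loop therefore lies in $\mathcal A(a)$, and $r/16=n\varepsilon/32\ge\Omega/640$.

b) We have $\|f_\theta^{(j)}\|\le r(7n)^j$ for all $j\ge0$. With $k=\lceil\alpha\rceil$, this gives

$$|f_\theta^{(k-1)}(t)-f_\theta^{(k-1)}(s)|\le r(7n)^{k-1}\min(2,7n|t-s|)\le2r(7n)^\alpha|t-s|^{\alpha-k+1}.$$

Take $n=\max(256,\lceil\varepsilon^{-1/(\alpha+1)}\rceil)$ and $r=(7n)^{-\alpha}/2$. Then the loop lies in $\mathcal H^\alpha$, $2r/n\le\varepsilon$, and $r\ge K_\alpha^{-1}\varepsilon^{\alpha/(\alpha+1)}$. □

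PROOF OF LEMMA 4.1.1. Each increment changes by at most $2\|x-y\|$, which gives (4.1). Since $S_n(x;t)=S_n(x(\cdot\wedge t);1)$, it also gives continuity in $t$.

For (4.2), put $f=x_e$, $\nu_0=0$ and $\delta=\nu_n(f;s)-\nu_{n-1}(f;s)$. Appending $[s,t]$ to an optimal $(n-1)$-system in $[0,s]$ shows that

$$|f(t)-f(s)|\le\nu_n(f;t)-\nu_n(f;s)+\delta.$$

We claim that $\delta\le\ell_n([x])$. Assume $\delta>0$ and take an optimal $n$-system in $[0,s]$. Each of its increments has absolute value at least $\delta$, since deleting an interval leaves an $(n-1)$-system.

If two consecutive increments are positive, merging their intervals also leaves an $(n-1)$-system. So the increment over the gap between them is at most $-\delta$. The symmetric statement holds for two negative increments. Inserting these gaps produces an alternating system with at least $n$ increments, all of absolute value at least $\delta$. This proves the claim, and integration over $e$ gives (4.2).

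By (4.1), the series $\sum w_nS_n(x;\cdot)$ converges uniformly. Each term is nondecreasing and satisfies condition (i) of Definition 4.1.1. If the sum has equal values at $s$ and $t$, then (4.2) gives $|x(t)-x(s)|\le\kappa\ell_n([x])$ for infinitely many $n$. Hence $x(s)=x(t)$. □

From now on, $\ell_\lambda$ means $\ell_{\lceil\lambda\rceil}$, and $L=64\kappa\lambda$.

LEMMA 7.1. *Let $c=[x]$ and $\lambda\ge1$.*

*a) Each $Y^e_{c,\lambda}$ is 1-Lipschitz, and every maximizer in its definition satisfies $|u-v|\le2\kappa\ell_\lambda(c)$.*

*b) $\|Y_{c,\lambda}-X_{c,\lambda}\|\le p\kappa\ell_\lambda(c)$. Moreover, $Y_{c,\lambda}(u)=x(0)$ for $u\le-2\kappa\ell_\lambda(c)$, and $Y_{c,\lambda}(u)=x(1)$ for $u\ge T_\lambda(x;1)+2\kappa\ell_\lambda(c)$.*

*c) $\|Y_{c,\lambda}-Y_{c',\lambda}\|\le p(1+L)\,d(c,c')$ for every $c'\in\mathcal C$.*

PROOF. Comparison with integrals gives

$$\sum_{n\ge\lambda}w_n(\lambda)\ge\frac{8\lambda^2}{\lceil\lambda\rceil^2}\ge2,\qquad\sum_{n\ge1}nw_n(\lambda)\le16\int_0^\infty\min(1,\lambda^2/s^2)\,ds=32\lambda .$$

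The first bound and (4.2) imply

$$|X_{c,\lambda}(u)-X_{c,\lambda}(v)|\le\tfrac12|u-v|+\kappa\ell_\lambda(c)\qquad(u,v\in\mathbb R).\tag{7.1}$$

The second bound and (4.1) imply

$$|T_\lambda(x;t)-T_\lambda(x';t)|\le L\|x-x'\|.\tag{7.2}$$

a) A maximum of 1-Lipschitz functions is 1-Lipschitz. Comparing a maximizer $v$ with the choice $v=u$ gives $|u-v|\le|X_{c,\lambda}(v)-X_{c,\lambda}(u)|$. Now use (7.1).

b) By (7.1), $0\le Y^e_{c,\lambda}-\langle e,X_{c,\lambda}\rangle\le\kappa\ell_\lambda(c)$. In the two stated ranges of $u$, part (a) shows that this difference vanishes. Multiply by $pe$ and integrate.

c) Choose representations with $\|x-x'\|=d(c,c')$. Associate to each $v\in\mathbb R$ a point $v'$ as follows:

- If $v<0$, take $v'=v$.
- If $v=T_\lambda(x;t)$ for some $t$, take $v'=T_\lambda(x';t)$.
- If $v>T_\lambda(x;1)$, take $v'=v-T_\lambda(x;1)+T_\lambda(x';1)$.

In all three cases,

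$$|v-v'|\le L\,d(c,c'),\qquad|X_{c,\lambda}(v)-X_{c',\lambda}(v')|\le d(c,c').\tag{7.3}$$

Hence $Y^e_{c,\lambda}\le Y^e_{c',\lambda}+(1+L)d(c,c')$. Exchange $c$ and $c'$ and integrate. □

Thus $c\mapsto Y_{c,\lambda}$ is a Lipschitz map into the continuous functions on $[-\infty,\infty]$. The integral defining $b_\lambda(P)$ exists as a Bochner integral.

Changing $\lambda$ can reparametrize each curve by a large amount. Part (c) of the next lemma rests on the fact that nearby curves are reparametrized in nearly the same way.

LEMMA 7.2. *Let $P,Q\in\mathcal P(\mathcal C)$, $1\le\lambda\le\lambda'$ and $\eta=(\lambda'/\lambda)^2-1$. Then:*

*a) $d(b_\lambda(P),b_\lambda(Q))\le K\lambda W(P,Q)$.*

*b) $\int d(b_\lambda(P),c)\,P(dc)\le K\big(\lambda D(P)+\ell_\lambda(P)\big)$.*

*c) $d(b_\lambda(P),b_{\lambda'}(P))\le K\eta\big(\lambda D(P)+\ell_\lambda(P)\big)$.*

PROOF. For (a), integrate Lemma 7.1(c) against a coupling. For (b), apply Lemma 7.1 to

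$$d(b_\lambda(P),c)\le\int\|Y_{c',\lambda}-Y_{c,\lambda}\|\,P(dc')+\|Y_{c,\lambda}-X_{c,\lambda}\|.$$

For (c), observe that $0\le w_n(\lambda')-w_n(\lambda)\le\eta\,w_n(\lambda)$. Therefore

$$T_{\lambda'}(x;t)-T_\lambda(x;t)=\rho_c\big(T_\lambda(x;t)\big),$$

where $\rho_c$ is nondecreasing, $\eta$-Lipschitz and depends only on $c=[x]$. Extend $\rho_c$ by constants to $\mathbb R$.

The left side is $\eta L$-Lipschitz in $x$. So the points $v,v'$ of (7.3) satisfy $|\rho_c(v)-\rho_{c'}(v')|\le\eta L\,d(c,c')$. Combining this with the bound on $|v-v'|$ gives

$$\|\rho_c-\rho_{c'}\|\le2\eta L\,d(c,c').\tag{7.4}$$

The map $v\mapsto v+\rho_c(v)$ is an increasing bijection of $\mathbb R$, and $X_{c,\lambda'}(v+\rho_c(v))=X_{c,\lambda}(v)$. Consequently,

$$Y^e_{c,\lambda'}(u+\rho_c(u))=\max_v\big(\langle e,X_{c,\lambda}(v)\rangle-|u-v|-|\rho_c(u)-\rho_c(v)|\big).$$

By Lemma 7.1(a), this lies between $Y^e_{c,\lambda}(u)-2\eta\kappa\ell_\lambda(c)$ and $Y^e_{c,\lambda}(u)$.

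Put $\bar\rho=\int\rho_c\,P(dc)$. Since $Y^e_{c,\lambda'}$ is 1-Lipschitz, (7.4) yields

$$|Y^e_{c,\lambda'}(u+\bar\rho(u))-Y^e_{c,\lambda}(u)|\le2\eta\kappa\ell_\lambda(c)+2\eta L\int d(c,c')\,P(dc').$$

The map $u\mapsto u+\bar\rho(u)$ is an increasing homeomorphism of $[-\infty,\infty]$ that does not depend on $c$. Integration over $e$ and $c$ proves (c). □

PROOF OF THEOREM 4.2.1. Write $D_P=D(P)$. The function $\Omega_P$ is nondecreasing, and $\Omega_P(s)/s$ is nonincreasing and at least 1.

Suppose $D_P>0$. The index $n$ attaining $\lambda_P$ is at most $\lambda_P$, so

$$\ell_{\lambda_P}(P)\le\ell_n(P)\le\lambda_PD_P=\Omega_P(D_P).\tag{7.5}$$

Lemma 7.2(b) now gives (c). For point masses, (c) is trivial.

For (a) and (b), we may assume $\varepsilon=W(P,Q)>0$. We have $|D_P-D_Q|\le2\varepsilon$ and $|\ell_n(P)-\ell_n(Q)|\le2\varepsilon$ for all $n$.

*Case $\varepsilon\le D_P/4$.* Here $D_P/2\le D_Q\le3D_P/2$. For every $n\ge1$,

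$$n+\frac{\ell_n(Q)}{D_Q}\le n+\frac{\ell_n(P)+2\varepsilon}{D_Q}\le\Big(1+\frac{2\varepsilon}{D_Q}\Big)\Big(n+\frac{\ell_n(P)}{D_P}\Big).$$

The same holds with $P$ and $Q$ exchanged. Label the two laws $P_1,P_2$ so that their resolutions satisfy $\lambda_1\le\lambda_2$. Then $\lambda_2/\lambda_1\le1+4\varepsilon/D_P\le2$, and so $(\lambda_2/\lambda_1)^2-1\le12\varepsilon/D_P$. By Lemma 7.2 and (7.5) applied to $P_1$,

$$\begin{aligned}d(b^*(P),b^*(Q))&\le d(b_{\lambda_1}(P_1),b_{\lambda_2}(P_1))+d(b_{\lambda_2}(P_1),b_{\lambda_2}(P_2))\\&\le K\frac{\varepsilon}{D_P}\lambda_1D(P_1)+K\lambda_2\varepsilon\le K\lambda_P\,\varepsilon .\end{aligned}$$

This is (b). Since $\varepsilon\le D_P$, we also have $\lambda_P\varepsilon\le\Omega_P(\varepsilon)$, which gives (a).

*Case $\varepsilon>D_P/4$.* Here $D_P<4\varepsilon$ and $D_Q<6\varepsilon$. Integrate the triangle inequality against couplings of $P$ and $Q$, and use (c):

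$$d(b^*(P),b^*(Q))\le K\Omega_P(4\varepsilon)+\varepsilon+K\Omega_Q(6\varepsilon).$$

Since $\Omega_Q\le\Omega_P+2\varepsilon$, the right side is at most $K\Omega_P(\varepsilon)$. This is (a). If $D_P>0$, then $\Omega_P(\varepsilon)\le\Omega_P(4\varepsilon)\le4\lambda_P\varepsilon$, which gives (b).

In (d), the statement on endpoints follows from Lemma 7.1(b). A similarity $A$ of ratio $s$ multiplies $T_\lambda$, $\ell_n$ and $D$ by $s$. It therefore preserves $\lambda_P$ and replaces $Y_{c,\lambda}(u)$ by $A(Y_{c,\lambda}(u/s))$. □

PROOF OF COROLLARY 4.2.1. The lower bounds are Theorem 3.3.1, and the upper bounds follow from Theorem 4.2.1(a). For $\mathcal H^\alpha$, use Lemma 3.1.1(c) with $n=\lceil\varepsilon^{-1/(\alpha+1)}\rceil$. □

LEMMA 7.3. *Let $h$ be the rule of a clock $\tau$. Suppose that $\|\tau(x;\cdot)-\tau(x';\cdot)\|\le\gamma$, and that $|x(t)-x(s)|\le\psi(|\tau(x;t)-\tau(x;s)|)$ for all $s,t$, with $\psi$ nondecreasing. Then*

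$$\|h([x])-h([x'])\|\le\|x-x'\|+\psi(2\gamma).$$

PROOF. Given $u\in[0,1]$, choose $t,t'$ with $\tau(x;t)=u\tau(x;1)$ and $\tau(x';t')=u\tau(x';1)$. Then $|\tau(x;t)-\tau(x;t')|\le2\gamma$. Hence $|x(t)-x'(t')|\le\psi(2\gamma)+\|x-x'\|$. □

PROOF OF THEOREM 5.1. Choose representations with $\|x-x'\|=d(c,c')$. By (4.1), we may take $\gamma=4\kappa\,d(c,c')$ in Lemma 7.3. Given $n$, choose $j$ with $n\le2^j<2n$. By (4.2), we may take $\psi(s)=2^j(j+1)^2s+\kappa\ell_n(c)$. □

PROOF OF THEOREM 5.2. Let $[x]\in\mathcal H^\alpha$, $f=x_e$ and $k=\lceil\alpha\rceil$. Any system can be completed to a partition, and merging adjacent increments that do not have opposite signs does not decrease $\sum|\Delta_if|^q$. So the supremum defining $\operatorname{Var}_q(f;t)$ may be restricted to alternating systems.

For any continuous real $g$, convexity gives

$$|\Delta_if|^q-|\Delta_ig|^q\le q\,|\Delta_if|^{1/\alpha}\,|\Delta_if-\Delta_ig|.$$

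By Lemma 3.1.1(c),

$$\operatorname{Var}_q(f;t)\le\operatorname{Var}_q(g;t)+6kq\sup_{[0,t]}|f-g|.\tag{7.6}$$

Taking $g=0$ shows that $\operatorname{Var}_q(f;1)\le6kq$. Taking $g=f(\cdot\wedge s)$ with $s\le t$ shows continuity in $t$. If also $[x']\in\mathcal H^\alpha$, then (7.6) applies in both directions, so the functional $\tau=\int\operatorname{Var}_q(x_e;\cdot)\,\sigma(de)$ satisfies

$$\|\tau(x;\cdot)-\tau(x';\cdot)\|\le6kq\|x-x'\|.$$

By appending the interval $[s,t]$ and using Jensen's inequality,

$$\tau(x;t)-\tau(x;s)\ge\int|x_e(t)-x_e(s)|^q\,\sigma(de)\ge\kappa^{-q}|x(t)-x(s)|^q.$$

Thus $\tau$ is a clock, and $h_\alpha([x])$ is Hölder with exponent $1/q=\alpha/(\alpha+1)$ and constant $\kappa(6kq)^{1/q}$. Lemma 7.3 with $\psi(s)=\kappa s^{1/q}$ gives the stated inequality, because $\mathcal H^\alpha$ has diameter at most 2. Optimality is Theorem 3.3.1(b). □

The following standard estimate is used in both remaining proofs.

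LEMMA 7.4. *Let $Z_i$ be i.i.d. random elements of $C(E)$. Then $\mathbb E\|N^{-1}\sum_{i\le N}Z_i-\mathbb EZ_1\|\le AN^{-1/2}$ in each of the following cases.*

*a) The norm and the length of $Z_1$ are square integrable. Here $A$ depends on the law.*

*b) The norm and the $\beta$-Hölder constant of $Z_1$ are bounded by $H$. Here $A$ depends only on $p$, $\beta$ and $H$.*

PROOF. It suffices to treat one coordinate. Let $\xi_i$ be independent random signs. By symmetrization, $\mathbb E\|\sum(Z_i-\mathbb EZ_i)\|\le2\,\mathbb E\|\sum\xi_iZ_i\|$.

We use Dudley's entropy bound in the following form. Suppose that $F\subset\mathbb R^N$ lies in the ball of radius $M$ about the origin, and is covered by $J\delta^{-J}$ balls of radius $\delta M$ for each $\delta\in(0,1]$. Then $\mathbb E\sup_{z\in F}|\sum\xi_iz_i|\le A_JM$. For both facts, see van der Vaart and Wellner (1996, Lemma 2.3.1 and Corollary 2.2.8). We apply the bound conditionally to $F=\{(Z_i(u))_{i\le N}:0\le u\le1\}$.

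In case (a), let $L_i(u)$ be the length of $Z_i$ up to time $u$. Put $M^2=\sum(\|Z_i\|+L_i(1))^2$ and $\Lambda(u)=\sum L_i(1)L_i(u)$. Then

$$\sum_i|Z_i(u)-Z_i(v)|^2\le|\Lambda(u)-\Lambda(v)|,\qquad0\le\Lambda\le M^2.$$

So $2\delta^{-2}$ balls suffice, and $\mathbb EM=O(\sqrt N)$. In case (b), take $M=H\sqrt N$ and a grid of mesh $\delta^{1/\beta}$. □

PROOF OF THEOREM 6.1. On a Polish space, $P_N$ converges weakly to $P$ almost surely. First moments converge by the strong law of large numbers. Together these imply $W(P_N,P)\to0$ (Villani, 2009, Theorem 6.9). Theorem 4.2.1(a) gives the first assertion.

For the second, we may assume $D(P)>0$. The statistics $D(P_N)$ and $\ell_n(P_N)$, for each fixed $n$, differ from their limits by $O_{\mathbb P}(N^{-1/2})$. The minimum defining $\lambda_{P_N}$ is attained at an index at most $1+\ell_1(P_N)/D(P_N)$, and this bound converges almost surely. Hence $\lambda_{P_N}-\lambda_P=O_{\mathbb P}(N^{-1/2})$. Lemma 7.2(c), with $\ell_\lambda\le\ell_1$, gives

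$$d\big(b^*(P_N),b_{\lambda_P}(P_N)\big)=O_{\mathbb P}(N^{-1/2}).$$

By Lemma 7.1 and (7.2), the norm and the length of $Y_{[x],\lambda_P}$ are at most $K\lambda_P\|x\|$. Lemma 7.4(a) therefore gives the same rate for $d(b_{\lambda_P}(P_N),b^*(P))$. □

PROOF OF THEOREM 6.2. *Lower bound.* The proof of Theorem 3.3.1(b) provides curves $c_\theta,c_{\theta'}\in\mathcal H^\alpha$ within $\varepsilon$ of $c_0$ such that the law $Q=\frac12(\delta_{c_\theta}+\delta_{c_{\theta'}})$ satisfies

$$d(b(Q),b(\delta_{c_0}))\ge K_\alpha^{-1}\varepsilon^{\alpha/(\alpha+1)}.$$

Under both $Q$ and $\delta_{c_0}$, all observed curves may equal $c_0$. Every estimator then errs by at least half this distance for one of the two laws.

For the sampling term, take $C_i'=C_i$ and $M=\lceil4\sqrt N\rceil$. For $0\le j\le M$, let $Q_j$ give mass $\sin^2(\pi j/2M)$ to the constant curve $e_1$ and the remaining mass to the constant curve $0$. Since $d(b(Q_0),b(Q_M))=1$, some $j$ has $d(b(Q_j),b(Q_{j+1}))\ge1/M$.

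The Hellinger affinity of $Q_j$ and $Q_{j+1}$ is $\cos(\pi/2M)$. So the total variation distance between their $N$-fold products is at most

$$\big(1-\cos^{2N}(\pi/2M)\big)^{1/2}\le\frac{\pi\sqrt N}{2M}<\frac12 .$$

Integrating the triangle inequality against the minimum of the two product measures shows that the two risks sum to at least $1/(2M)$. This completes the lower bound.

*Upper bound.* The rule $[\int h_\alpha\,dP]$ is continuous by Theorem 5.2 and Jensen's inequality. Fix a dense sequence in $\mathcal H^\alpha$, and let $\hat C_i$ be its first member within $2\varepsilon$ of $C_i'$. Then $d(\hat C_i,C_i)\le3\varepsilon$. The estimator $\hat b=[N^{-1}\sum_ih_\alpha(\hat C_i)]$ satisfies

$$d(\hat b,b(P))\le K_\alpha\varepsilon^{\alpha/(\alpha+1)}+\Big\|\frac1N\sum_ih_\alpha(C_i)-\int h_\alpha\,dP\Big\|.$$

By Theorem 5.2 and Lemma 7.4(b), the last term has expectation at most $K_\alpha N^{-1/2}$. □
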